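# Beating the greedy guarantee for minimum submodular cost submodular cover problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be an integer-valued polymatroid function whose singleton values are at most $\delta$. Wolsey proved in 1982 that the greedy algorithm finds a cover of $f$ whose weight is at most $H(\delta)$ times the optimum. The greedy guarantees for Minimum Submodular Cost Submodular Cover problem (MIN-SCSC) inherit this harmonic factor. We show that it is not the best possible for any $\delta\ge2$. There is an absolute constant $\varepsilon_0>0$ and a deterministic polynomial-time algorithm, using only a value oracle, with performance ratio $H(\delta)-\varepsilon_0$ for linear costs and $\rho(H(\delta)-\varepsilon_0)$ for submodular costs of curvature $\rho$. The ratio for linear costs is below the integrality gap of Wolsey's linear relaxation. The algorithm combines the greedy rule with exchanges of one element for at most two, and it lets the prices for cheap and expensive elements rise at slightly different speeds.

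**Keywords** Greedy algorithm · Local search · Performance ratio · Polymatroid · Submodular cover

## 1 Introduction

Let $V$ be a set of $n$ elements, and let $f:2^V\to\mathbb Z_+$ and $c:2^V\to\mathbb R_+$ be polymatroid functions, that is, normalized, monotone and submodular. MIN-SCSC is the problem

$$\min\ c(A)\qquad\text{s.t. } f(A)=f(V).$$

Feasible sets are called *covers*, and $\delta$ denotes an integer upper bound on the singleton values of $f$.

For linear $c$, Wolsey (1982) proved that the greedy algorithm has ratio $H(\delta)=1+\frac12+\dots+\frac1\delta$, extending the theorem of Chvátal (1979) on Set Cover. Wan et al. (2010) obtained $\rho H(\delta)$ for submodular $c$, where $\rho$ is the curvature of $c$. Iyer and Bilmes (2013) refined the dependence on the cost function but kept the factor $H(\delta)$. Shi et al. (2023) carried the greedy analysis over to non-submodular and fraction-valued potential functions. These results leave open whether the harmonic factor belongs to the problem or only to the greedy algorithm. Its leading term is necessary, since a ratio of $\ln\delta-C\ln\ln\delta$ is NP-hard to achieve for some constant $C$ (Trevisan 2001).

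The question has mostly been studied for Set Cover. With unit weights, packing methods give $H(\delta)-\frac12$ (Duh and Fürer 1997) and about $H(\delta)-0.64$ for large $\delta$ (Fürer and Yu 2011). With arbitrary weights, Hassin and Levin (2005) saved $\Omega(\delta^{-8})$, and Gupta et al. (2023) saved $\Omega(\ln^2\delta/\delta)$. Both weighted savings tend to zero, and both are proved for set systems. To our knowledge, no improvement on Wolsey's ratio was known for general polymatroids with arbitrary weights.

We prove the following results.

- For linear costs and every $\delta\ge2$, a greedy algorithm with exchanges has ratio $(1-\frac1{400\delta})H(\delta)$ (Theorem 1).
- For linear costs and every $\delta\ge2$, the ratio $H(\delta)-\varepsilon_0$ with $\varepsilon_0=10^{-33}$ is achievable in deterministic polynomial time (Theorem 2). This gives $\rho(H(\delta)-\varepsilon_0)$ for MIN-SCSC (Corollary 1).

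The constant is tiny and has not been optimized. What matters is that it does not depend on $\delta$.

Two ingredients have precedents. Exchange arguments for polymatroid matchings are due to Lee et al. (2013), and Lemma 4.1 is in their spirit. Local search inside randomly shifted weight classes was used for packing problems by Singer and Thiery (2025); see also Taziki and Zenklusen (2026). Covering presents a further obstacle. Classes of relative width $\eta$ can cost about $\eta H(\delta)$ in the ratio, which for fixed $\eta$ eventually exceeds any constant saving. The two prices of Sect. 5 remove this obstacle.

Section 2 gives applications and shows that the usual linear relaxation cannot prove our results. Section 3 fixes notation. Sections 4 and 5 prove the two theorems, and Sect. 6 lists open problems.

## 2 Motivation

Theorem 2 improves the harmonic guarantee for the weighted versions of the three problems below. Their potential functions are not coverage functions in general.

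### 2.1 Spanning subhypergraph

Given a connected hypergraph on a vertex set $N$ with edges of size at most $\delta+1$, we seek a cheapest connected spanning subhypergraph. Here $f(A)$ is $|N|$ minus the number of components of $(N,A)$.

### 2.2 Subset interconnection design (Du et al. 2012)

Given vertex sets $N_1,\dots,N_m$, we seek a cheapest graph in which every $N_i$ induces a connected subgraph. The potential function is a sum of graphic matroid ranks, and $\delta$ is the largest number of sets containing both ends of an edge.

### 2.3 Set cover with hard capacities (Chuzhoy and Naor 2006)

Each set can be bought once and can serve a prescribed number, at most $\delta$, of its items. Here $f(A)$ is the largest number of items that $A$ can serve.

### 2.4 The limit of the linear relaxation

Wolsey's analysis compares the greedy solution with the relaxation

$$\min\Big\{\sum_y w_yx_y\ :\ x\ge0,\ \ \sum_y\big(f(S\cup\{y\})-f(S)\big)x_y\ge f(V)-f(S)\ \ \forall S\subseteq V\Big\}.$$

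No better ratio can be proved against it. Take unit weights, a multiple $t$ of $\delta!$, and $n>tH(\delta)$. Let $f(S)$ depend only on $|S|$, with the increment $j$ repeated $t/j$ times for $j=\delta,\dots,1$, followed by zeros. Every cover has at least $tH(\delta)$ elements.

If the next increment at $S$ is $j$, then $f(V)-f(S)\le jt$. Hence $x_y=t/(n-tH(\delta))$ is feasible, and its value tends to $t$ as $n\to\infty$. Our analysis must therefore use the integrality of the optimal solution.

## 3 Preliminaries

Write $[k]=\{1,\dots,k\}$, $\Delta_Tf(S)=f(S\cup T)-f(S)$, $\Delta_y=\Delta_{\{y\}}$ and $l(S)=f(V)-f(S)$. Put $H(0)=0$. For numbers $w_y$ indexed by elements, $w(A)$ denotes their sum over $A$. Functions are given by value oracles, and costs are rational.

**Definition 1** The curvature of $c$ is $\rho=\sum_{y\in A^*}c(\{y\})/c(A^*)$, where $A^*$ is an optimal cover. We put $\rho=1$ if $c(A^*)=0$.

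If $c$ has total curvature $\alpha<1$, then $\rho\le1/(1-\alpha)$ (Shi et al. 2023, Lemma 3.1).

Until Corollary 1 the cost is linear, with weights $w_y$. Elements of weight zero can be bought and contracted at the outset. We therefore assume that all weights are positive, with extreme values $w_{\min}$ and $w_{\max}$.

**Definition 2** The *breakpoints* of $y$ are the numbers $w_y/k$, $k\in[\delta]$. For a price $\theta>0$, let $\nu_y(\theta)$ be the number of breakpoints of $y$ larger than $\theta$. A set $S$ is *$\theta$-saturated on $W$* if $\theta\Delta_yf(S)<w_y$ for all $y\in W$.

Since $f$ is integer-valued, saturation is equivalent to $\Delta_yf(S)\le\nu_y(\theta)$ for all $y\in W$. It is inherited by supersets of $S$. Also,

$$\int_0^a\nu_y(\theta)\,d\theta=\sum_{k=1}^\delta\min\Big\{a,\frac{w_y}k\Big\},\qquad\int_0^\infty\nu_y(\theta)\,d\theta=H(\delta)w_y.\tag{1}$$

Fix a minimum weight cover $O$, ordered by non-decreasing weight. Let $O_{<o}$ be the set of predecessors of $o$, and put $\mu_o(S)=\Delta_of(S\cup O_{<o})$.

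**Lemma 3.1** *The quantity $\mu_o(S)$ is non-increasing in $S$, and for $P\subseteq O$,*

$$\sum_{o\in P}\mu_o(S)\le\Delta_Pf(S)\le\sum_{o\in P}\Delta_of(S).$$

*The first inequality is an equality when $P$ is an initial segment of $O$. Moreover, $l(S)=\Delta_Of(S)$.*

**Proof** Add the elements of $P$ to $S$ in order and apply diminishing returns. The last statement holds because $O$ is a cover. □

Our algorithms depend on an offset $u\in[0,1)$. The next lemma replaces a random offset by finitely many fixed ones.

**Lemma 3.2** *Suppose that offset $u$ produces a cover of weight at most $\sum_{o\in O}w_oF_o(u)$. Suppose that every $F_o$ has integral at most $\beta$ and total variation at most $T$ on $[0,1)$. Choose any $u_j\in[\frac{j-1}N,\frac jN)$ for $j\in[N]$. Then one of these offsets produces a cover of weight at most $(\beta+T/N)w(O)$.*

**Proof** On the $j$-th interval, $F_o(u_j)$ exceeds the mean of $F_o$ by at most the variation on that interval. Average over $j$ and sum over $o$. □

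We shall also use the estimate

$$\int_1^{1+\eta}\min\{z-1,\,1+\eta-z\}\,\frac{dz}{z^2}\ge\frac{\eta^2}{4(1+\eta)^2}.\tag{2}$$

The corresponding integral over any interval $[\theta,(1+\eta)\theta]$ has the same value.

## 4 Greedy algorithm with exchanges

The greedy algorithm can be viewed as raising a price $\theta$ continuously and buying $y$ when $\theta\Delta_yf(S)\ge w_y$. We raise the price in small steps instead, and use local search to decide what to buy in each step.

Fix an integer $J\ge2$ and $0<\eta\le1/(3J)$. A *round* receives $S$, $W$ and $\theta$ such that $S$ is $\theta$-saturated on $W$ and $\nu_y(\theta)\le J$ for all $y\in W$. Put $h=\eta\theta$ and $\theta'=\theta+h$.

Call $y\in W$ *due* if it has a breakpoint in $(\theta,\theta']$. Consecutive breakpoints of $y$ above $\theta$ have ratio at least $J/(J-1)>(1+\eta)^2$. So a due element has exactly one such breakpoint, namely $w_y/k_y$ with $k_y=\nu_y(\theta)$, and it is not due in the next round.

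For due $y$, let

$$d_y=\theta'-\frac{w_y}{k_y}\in[0,h),$$

and let $q_y$ be $\min\{k_y,2\}\,d_y$ rounded down to a multiple of $\eta h$.

A *packing* is a set $Y$ of due elements with $\Delta_Yf(S)=k(Y)$. Since $\Delta_yf(S)\le k_y$, subsets of packings are packings. The *profit* of a packing is

$$p(Y)=\sum_{y\in Y}k_yd_y=\theta'\Delta_Yf(S)-w(Y).\tag{3}$$

> **Algorithm 1** Round$(S,W,\theta)$
>
> 1. $Y\leftarrow\emptyset$.
> 2. While there is a packing $Y'$ with $|Y\setminus Y'|\le1$ and $|Y'\setminus Y|\le2$ such that $(q(Y'),|Y'|)$ is lexicographically larger than $(q(Y),|Y|)$, set $Y\leftarrow Y'$.
> 3. Return $Y$.

No move decreases $|Y|$, and $q(Y)$ increases at most $2n/\eta$ times. A round therefore uses $O(n^4/\eta)$ queries.

The output is an inclusion-maximal packing, so every due $y$ satisfies

$$\Delta_yf(S\cup Y)\le k_y-1=\nu_y(\theta').\tag{4}$$

The other elements of $W$ have $\nu_y(\theta')=\nu_y(\theta)$. Thus $S\cup Y$ is $\theta'$-saturated on $W$.

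> **Algorithm 2** Greedy algorithm with exchanges, for an offset $u$
>
> 1. Put $J=\delta$, $\eta=1/(20\delta)$ and $\pi_i=(1+\eta)^{i-u}w_{\min}/(2\delta)$. Let $K$ be the least index with $\pi_K\ge w_{\max}$.
> 2. $S\leftarrow\emptyset$.
> 3. For $i=1,\dots,K$, set $S\leftarrow S\cup\text{Round}(S,V,\pi_{i-1})$.
> 4. Return $S$.

**Theorem 1** *For every $\delta\ge2$, the best output of Algorithm 2 over 250 suitable offsets is a cover of weight at most $(1-\frac1{400\delta})H(\delta)w(O)$. The running time is polynomial in the input length and $\delta$.*

The proof rests on two lemmata. The first shows that a round earns a large profit whenever it lowers many marginal gains by exactly one.

**Lemma 4.1** *Let $Y$ be the output of a round, and let $P$ be a packing with $\Delta_Pf(S\cup Y)=k(P)-|P|$. Then $q(P)\le p(Y)$.*

**Proof** Put $g(A)=\Delta_Af(S)$. By the hypothesis, (4) and subadditivity, every $A\subseteq P$ satisfies

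$$g(A)=k(A),\qquad\Delta_Ag(Y)=k(A)-|A|.\tag{5}$$

For $b\in Y$ and $A\subseteq P$, write $Y-b=Y\setminus\{b\}$ and define

$$r_b(A)=\Delta_Ag(Y-b)-\Delta_Ag(Y)=k_b-\Delta_bg\big((Y-b)\cup A\big).$$

By (5), the first expression is a submodular function minus a modular one. It is normalized, integer-valued and at most one on singletons. The second expression is monotone and at most $k_b$. Hence $r_b$ is the rank function of a matroid $M_b$ on $P$, of rank at most $k_b$.

Submodularity and (5) give

$$\sum_{b\in Y}r_b(A)\ge g(Y)-\Delta_Yg(A)=g(A)-\Delta_Ag(Y)=|A|.$$

Let $A_b$ be a base of $M_b$ built greedily in order of non-increasing $q$. It meets each set $P_s=\{o\in P:q_o>s\}$ in $r_b(P_s)$ elements. Therefore

$$\sum_{b\in Y}q(A_b)=\int_0^\infty\sum_{b\in Y}r_b(P_s)\,ds\ge\int_0^\infty|P_s|\,ds=q(P).$$

If $A\subseteq A_b$, then $r_b(A)=|A|$, so $\Delta_Ag(Y-b)=k(A)$. Thus $A$ is disjoint from $Y-b$, and $(Y-b)\cup A$ is a packing. When $|A|\le2$, local optimality implies $q(A)\le q_b$. Averaging over the pairs in $A_b$ if $|A_b|\ge2$, we obtain in all cases

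$$q(A_b)\le\max\{1,k_b/2\}\,q_b\le k_bd_b.$$

Summing over $b$ proves the lemma. □

The second lemma shows that every breakpoint of an optimal element, except its largest, saves its distance to the grid of prices.

**Lemma 4.2** *Let $\pi_i=\pi_0(1+\eta)^i$, $h_i=\pi_i-\pi_{i-1}$, $\Pi=\{\pi_0,\dots,\pi_K\}$, $W=\{y:w_y\le\pi_K\}$ and $Q=O\cap W$. Suppose that $S_1$ is $\pi_0$-saturated on $W$ and that $\nu_y(\pi_0)\le J$ for $y\in W$. Let $Y_i=\mathrm{Round}(S_i,W,\pi_{i-1})$ and $S_{i+1}\supseteq S_i\cup Y_i$. Then*

$$\sum_{i=1}^K\big(h_i\Delta_Qf(S_i)-p(Y_i)\big)\le\sum_{o\in Q}C_o,$$

*where*

$$C_o=\int_{\pi_0}^\infty\nu_o(\theta)\,d\theta-\sum_{k=2}^{\nu_o(\pi_0)}\operatorname{dist}\Big(\frac{w_o}k,\Pi\Big)+\eta^2H(\nu_o(\pi_0))\,w_o.\tag{6}$$

**Proof** By saturation, $e_{o,i}=\nu_o(\pi_{i-1})-\mu_o(S_i)$ is a non-negative integer for $o\in Q$. Let $P_i$ consist of the elements $o\in Q$ that are due in round $i$ and satisfy

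$$\mu_o(S_i)=k_o,\qquad\mu_o(S_i\cup Y_i)=k_o-1.$$

By Lemma 3.1 and (4), $P_i$ satisfies the hypothesis of Lemma 4.1. Write $q_{o,i}$ for the value of $q_o$ in round $i$. Since $Q$ is an initial segment of $O$, the sum to be bounded is at most

$$\sum_{o\in Q}\Big[\sum_ih_i\nu_o(\pi_{i-1})-\sum_ih_ie_{o,i}-\sum_{i:\,o\in P_i}q_{o,i}\Big].\tag{7}$$

Fix $o\in Q$. For $k\le\nu_o(\pi_0)$, let $i(k)$ be the round with $w_o/k\in(\pi_{i(k)-1},\pi_{i(k)}]$. Then

$$\sum_ih_i\nu_o(\pi_{i-1})=\sum_k(\pi_{i(k)}-\pi_0)=\int_{\pi_0}^\infty\nu_o(\theta)\,d\theta+\sum_k\Big(\pi_{i(k)}-\frac{w_o}k\Big).$$

We assign one of the subtracted terms of (7) to each $k$. Put $i=i(k)$ and $d=\pi_i-w_o/k$.

- If $o\in P_i$, assign $q_{o,i}\ge\min\{k,2\}d-\eta h_i$.
- If $\mu_o(S_i)<k$, assign $h_ie_{o,i}\ge h_i$.
- Otherwise $\mu_o(S_i\cup Y_i)<k-1=\nu_o(\pi_i)$. Then $w_o>\pi_i$, so $i<K$. Assign $h_{i+1}e_{o,i+1}\ge h_i$.

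No term is assigned twice, because $o$ is never due in two consecutive rounds.

For $k=1$, the assigned term minus $d$ is at least $-\eta h_i$. For $k\ge2$, it is at least

$$\min\{d,h_i-d\}-\eta h_i=\operatorname{dist}(w_o/k,\Pi)-\eta h_i.$$

Finally, $\eta h_i=\eta^2\pi_{i-1}\le\eta^2w_o/k$. Summing over $k$ bounds the bracket in (7) by $C_o$. □

**Proof of Theorem 1** We have $\nu_y(\pi_0)=\delta$ for all $y$, so $\emptyset$ is $\pi_0$-saturated on $V$. The output $A$ is $\pi_K$-saturated on $V$. All its marginal gains therefore vanish, and it is a cover.

Let $S_i$ be the set before round $i$. By (3) and summation by parts,

$$w(A)=\pi_0l(\emptyset)+\sum_{i=1}^K\big(h_il(S_i)-p(Y_i)\big).$$

Since $l(\emptyset)\le\delta|O|$, Lemma 4.2 and (1) give $w(A)\le\sum_ow_oF_o(u)$, where

$$F_o(u)=(1+\eta^2)H(\delta)-\sum_{k=2}^\delta\frac1k\cdot\frac{\operatorname{dist}(w_o/k,\Pi)}{w_o/k}.$$

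When $u$ is uniform, the position of $\ln(w_o/k)$ within its grid interval is uniform. By (2) and $\ln(1+\eta)\le\eta$, the last fraction has mean at least $\eta/(4(1+\eta)^2)$. Using $H(\delta)-1\ge H(\delta)/3$ and $\eta\le1/40$, we obtain

$$\int_0^1F_o(u)\,du\le H(\delta)\Big(1+\eta^2-\frac{\eta}{12(1+\eta)^2}\Big)\le(1-0.054\eta)H(\delta).$$

Across one grid interval, the same fraction rises from zero to at most $\eta/2$ and falls back to zero. So $F_o$ has total variation at most $\eta H(\delta)$. Lemma 3.2 with $N=250$ gives the ratio $(1-\eta/20)H(\delta)$, as claimed.

Choose the offsets so that $(1+\eta)^{u_j}$ is a rational number of $O(\ln\delta)$ bits. Each run has $O(\delta\ln(\delta w_{\max}/w_{\min}))$ rounds, which gives the running time. □

## 5 A constant saving for minimum submodular cost submodular cover problem

The saving in Theorem 1 vanishes as $\delta$ grows, because a round must be shorter than the gaps between breakpoints. We now apply rounds only to the set $W$ of elements whose weight is at most a constant multiple of the current price. Their marginal gains are bounded independently of $\delta$.

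The other elements are bought greedily at a second price $\tau$, which rises continuously and slightly faster than the price $\pi$ of the rounds. The difference in speed pays for rounding $\pi$ on the part of the potential function that the optimum covers with elements outside $W$.

Fix

$$J=10^{31},\qquad\eta=10^{-33},\qquad K=70/\eta,\qquad\lambda=71\eta,$$

$$B=(1+\eta)^K,\qquad R=(1-\eta)^{-K}.$$

Then $B\le e^{70}<J$ and $1-70\eta\le B/R\le1$. The following algorithm is used when $\delta\ge J$.

> **Algorithm 3** Greedy algorithm with two prices, for an offset $u$
>
> 1. $S\leftarrow\emptyset$ and $a\leftarrow a_0:=R^{-u}w_{\min}/(2\delta)$.
> 2. Begin an *epoch* with *base* $a$. Put $\pi_i=a(1+\eta)^i$, $\tau_i=a(1-\eta)^{-i}$, $\omega_i=\pi_{i-1}/\tau_i$ and $W=\{y:w_y\le\pi_K\}$.
> 3. For $i=1,\dots,K$, do the following.
>    - (a) For $y\notin W$ and the current $S$, let $v_y=\omega_i\Delta_yf(S)+(1-\omega_i)\Delta_yf(S\cup W)$. While some $y\notin W$ has $\tau_iv_y\ge w_y$, add to $S$ such an element with $w_y/v_y$ minimum, and update the values $v_y$.
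>    - (b) $S\leftarrow S\cup\text{Round}(S,W,\pi_{i-1})$.
> 4. If $W=V$, return $S$. Otherwise set $a\leftarrow\tau_K=aR$ and go to line 2.

**Theorem 2** *There is a deterministic polynomial-time algorithm that, for every $\delta\ge2$ and every integer-valued polymatroid function with singleton values at most $\delta$, returns a cover of weight at most $(H(\delta)-10^{-33})w(O)$.*

We first record some properties of Algorithm 3. The coefficients $\omega_i=(1-\eta)(1-\eta^2)^{i-1}$ decrease with $i$, and

$$1-\lambda\le\omega_i\le1,\qquad h_i:=\pi_i-\pi_{i-1}=\omega_i(\tau_i-\tau_{i-1}).\tag{8}$$

Since $\Delta_yf(S)\ge\Delta_yf(S\cup W)$, each $v_y$ is non-increasing during an epoch.

Every epoch starts with a set that is $a$-saturated on $V$. This is clear for the first epoch. If it holds for some epoch, then the rounds of that epoch are well defined, because $\nu_y(a)\le B<J$ on $W$. After the last round, all elements of $W$ have marginal gain zero. Hence $\Delta_Wf(S)=0$, and each $y\notin W$ satisfies

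$$\Delta_yf(S)=\Delta_yf(S\cup W)=v_y<w_y/\tau_K.$$

So the property holds for the next epoch. The same argument shows that the output is a cover.

Say that an element added in line 3(a) is added at *time* $w_y/v_y$. The times in step $i$ are non-decreasing and lie in $(\tau_{i-1},\tau_i]$. For $\tau\in[\tau_{i-1},\tau_i)$, let $S(\tau)$ be the set in step $i$ after the additions of time at most $\tau$, and let $v_y(\tau)$ be the corresponding value. For $\tau<a_0$, put $S(\tau)=\emptyset$ and $v_y(\tau)=f(\{y\})$.

For $o\in O$, let $a(o)$ be the base of the first epoch in which $o\in W$. The first epoch has $W=\emptyset$, so

$$L_o:=w_o/a(o)\in(B/R,B].$$

The greedy rule gives

$$\tau v_o(\tau)\le w_o\qquad(0<\tau<a(o)).\tag{9}$$

Let $C_o$ be the quantity (6) for the epoch with base $a(o)$. We need three lemmata.

**Lemma 5.1** *The output $A$ of Algorithm 3 satisfies*

$$w(A)\le\sum_{o\in O}\Big(\int_0^{a(o)}v_o(\tau)\,d\tau+C_o\Big).$$

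**Proof** Consider one epoch, put $Q=O\cap W$, and follow the quantity

$$\Psi=w(S)+\tau\,l(S\cup W)+\pi\,\Delta_Wf(S).$$

During line 3(a) of step $i$, we keep $\pi=\pi_{i-1}$ and let $\tau$ run from $\tau_{i-1}$ to $\tau_i$. In line 3(b), $\pi$ becomes $\pi_i$.

At the start of the epoch, $\Psi=w(S)+a\,l(S)$. At its end, $\Delta_Wf(S)=0$ and $\Psi=w(S)+aR\,l(S)$. Thus the values agree between consecutive epochs, and the final value is $w(A)$. The initial value is

$$a_0l(\emptyset)\le\sum_{o\in O}\int_0^{a_0}v_o(\tau)\,d\tau.$$

Suppose $y$ is added at time $\tau$ in step $i$. Write $m=\Delta_yf(S)$ and $m'=\Delta_yf(S\cup W)$. Then $l(S\cup W)$ falls by $m'$ and $\Delta_Wf(S)$ falls by $m-m'$, while

$$w_y=\tau m'+\tau\omega_i(m-m')\le\tau m'+\pi_{i-1}(m-m').$$

So the addition does not increase $\Psi$. Between additions, $\Psi$ grows at rate $l(S(\tau)\cup W)$.

Let $S_i$ be the input of round $i$ and $Y_i$ its output. Since $Y_i\subseteq W$, equation (3) shows that the round changes $\Psi$ by

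$$h_i\Delta_Wf(S_i)-p(Y_i)=\big[h_i\Delta_Qf(S_i)-p(Y_i)\big]+h_i\Delta_Wf(S_i\cup Q).\tag{10}$$

During step $i$ we have $S(\tau)\subseteq S_i$. By (8) and submodularity,

$$h_i\Delta_Wf(S_i\cup Q)\le\int_{\tau_{i-1}}^{\tau_i}\omega_i\Delta_Wf(S(\tau)\cup Q)\,d\tau.$$

Add this integrand to the growth rate of $\Psi$. For $S=S(\tau)$, Lemma 3.1 gives

$$l(S\cup W)+\omega_i\Delta_Wf(S\cup Q)=(1-\omega_i)\,l(S\cup W)+\omega_i\,l(S\cup Q)\le\sum_{o\in O\setminus W}v_o(\tau).$$

The brackets in (10) are summed by Lemma 4.2. An element that was in $W$ in an earlier epoch has $w_o\le a$, so its term (6) is zero. The increase of $\Psi$ in this epoch is therefore at most

$$\sum_{o:\,a(o)>a}\int_a^{aR}v_o(\tau)\,d\tau+\sum_{o:\,a(o)=a}C_o.$$

Summing over the epochs proves the lemma. □

If $v_o$ were integer-valued, (9) would bound its integral by that of $\nu_o$. It is not, but it still falls by almost a full unit whenever the marginal gain of $o$ falls by one.

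**Lemma 5.2** *On $(0,a(o))$, let $m(\tau)=\Delta_of(S(\tau))$ and $s(\tau)=v_o(\tau)-(1-\lambda)m(\tau)$. Then $m$ and $s$ are non-increasing, and $0\le s\le\lambda m$.*

**Proof** The set $S$ only grows, so $m$ is non-increasing. The bounds on $s$ follow from $(1-\lambda)m\le v_o\le m$. In step $i$,

$$s=(\omega_i-1+\lambda)\Delta_of(S)+(1-\omega_i)\Delta_of(S\cup W).$$

Both coefficients are non-negative by (8), so enlarging $S$ does not increase $s$. Neither does lowering $\omega_i$. Before time $a_0$ and at the end of every epoch, $s$ equals its upper bound $\lambda m$. So it cannot increase when an epoch begins. □

The next lemma shows that this property suffices. Its error term is proportional to $a$ rather than to $w$, and it does not depend on $\delta$.

**Lemma 5.3** *Let $L=w/a$ satisfy $L\ge\frac12$ and $\lambda L<1-\lambda$. Let $m:(0,a)\to\{0,\dots,\delta\}$ and $s:(0,a)\to\mathbb R_+$ be non-increasing, with $s\le\lambda m$. If $v=(1-\lambda)m+s$ satisfies $\tau v(\tau)\le w$, then*

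$$\int_0^av(\tau)\,d\tau\le\sum_{k=1}^\delta\min\Big\{a,\frac wk\Big\}+7\lambda a.$$

**Proof** Put $r=1-\lambda$ and $\varphi(z)=\min\{a,w/z\}$, with $\varphi(0)=a$. The function $\varphi$ is non-increasing and $(a/L)$-Lipschitz. It is constant on $[0,L]$ and convex on $[L,\infty)$.

Let $T(z)$ be the length of $\{\tau\in(0,a):v(\tau)>z\}$. Then $T\le\varphi$ and $\int_0^av=\int_0^\delta T$.

Extend $m$ and $s$ by zero to $[a,\infty)$. For $k\in[\delta]$, let $t_k=\sup\{\tau:m(\tau)\ge k\}$, with $\sup\emptyset=0$. Let $s_k$ be the right limit of $s$ at $t_k$. The numbers $s_k$ are non-decreasing in $k$, and $0\le s_k\le\lambda(k-1)$. Hence

$$z_k:=r(k-1)+s_k\in[r(k-1),\,k-1],$$

and the intervals $(z_k,z_k+r)$ are disjoint subsets of $(0,\delta)$.

We have $v\ge z_k+r$ before time $t_k$ and $v\le z_k$ after it. So $T=t_k\le\varphi(z_k+r)$ on the $k$-th interval. Define

$$G(z,b)=\int_0^b\big(\varphi(z+t)-\varphi(z+b)\big)\,dt\ge0.$$

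Then

$$\int_0^av\le\int_0^\delta\varphi-\sum_kG(z_k,r),\qquad\sum_k\varphi(k)=\int_0^\delta\varphi-\sum_kG(k-1,1).$$

It remains to show that the differences $E_k=G(k-1,1)-G(z_k,r)$ sum to at most $7\lambda a$. Since $\varphi$ is non-increasing,

$$G(k-1,1)-G(k-1,r)\le\varphi(k-\lambda)-\varphi(k).\tag{11}$$

We distinguish three cases.

*Case 1: $k\le L$.* Here $G(k-1,1)=0$, so $E_k\le0$.

*Case 2: $r(k-1)\ge L$.* Convexity gives $G(z_k,r)\ge G(k-1,r)$. It also bounds the right side of (11) by $\lambda(\varphi(k-1)-\varphi(k))$. These bounds telescope, so such indices contribute at most $\lambda a$ in total.

*Case 3: $L<k<1+L/r$.* This range has length $1+\lambda L/r<2$, so it contains at most two integers. For each of them, the right side of (11) is at most $\lambda a/L\le2\lambda a$. Monotonicity and the Lipschitz bound also give

$$G(k-1,r)-G(z_k,r)\le r(k-1-z_k)\frac aL\le r\lambda(k-1)\frac aL\le\lambda a.$$

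These indices contribute at most $6\lambda a$, which proves the lemma. □

**Proof of Theorem 2** If $\delta<J$, use Theorem 1. Its running time is then polynomial, and its saving is

$$\frac{H(\delta)}{400\delta}\ge\frac{H(J)}{400J}>10^{-33}.$$

Now let $\delta\ge J$. Since $L_o\in(B/R,B]$ and $\lambda B<0.71$, Lemma 5.2 and (9) allow us to apply Lemma 5.3 to every $o\in O$. Put $\Pi_1=\{(1+\eta)^i:0\le i\le K\}$. Lemma 5.1, together with (1) and (6), gives

$$w(A)\le\sum_{o\in O}w_o\big(H(\delta)+\eta^2H(J)+F(L_o)\big),\tag{12}$$

where

$$F(L)=\frac1L\Big(7\lambda-\sum_{2\le k<L}\operatorname{dist}(L/k,\Pi_1)\Big).$$

For uniform $u$, the number $\ln L_o$ is uniform on $(\ln(B/R),\ln B]$. The mean of $F(L_o)$ is thus $(I_1-I_2)/\ln R$, where

$$I_1=7\lambda\int_{B/R}^B\frac{dL}{L^2}\le\frac{497\eta}{1-70\eta}\le498\eta$$

and

$$I_2=\sum_{2\le k\le B}\frac1k\int_1^{B/k}\operatorname{dist}(z,\Pi_1)\,\frac{dz}{z^2}.$$

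The interval $[1,B/k]$ contains at least $\ln(B/k)/\eta-1$ complete grid intervals. Apply (2) to each of them, and compare the sum of the decreasing function $\ln(B/k)/k$ with its integral. Since $\ln B\le70$ and $\ln(B/2)\ge69.3$,

$$I_2\ge\frac{\eta}{4(1+\eta)^2}\sum_{2\le k\le B}\frac{\ln(B/k)-\eta}{k}\ge\frac{\eta}{4(1+\eta)^2}\Big(\frac12\ln^2\frac B2-70\eta\Big)\ge600\eta.$$

Also, $\ln R\le70.01$ and $H(J)\le73$. The mean of the coefficient of $w_o$ in (12) is therefore at most

$$H(\delta)+73\eta^2-\frac{102\eta}{70.01}\le H(\delta)-1.4\eta.$$

The function $F$ is Lipschitz on $[B/R,B]$ and depends neither on the instance nor on $\delta$. As $u$ runs through $[0,1)$, the number $L_o$ traverses this interval once, with at most one jump. So the total variation of $F(L_o)$ is bounded by an absolute constant. By Lemma 3.2, the best of a constant number of offsets has ratio at most $H(\delta)-\eta$.

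Choose these offsets so that the numbers $R^{u_j}$ are rational. Each run has $O(\ln(\delta w_{\max}/w_{\min}))$ epochs and a constant number of rounds per epoch. Each round uses $O(n^4)$ queries, and there are at most $n$ greedy additions. All prices have polynomial bit length. The running time is therefore polynomial, also when $\delta$ is encoded in binary. □

**Corollary 1** *For every $\delta\ge2$, MIN-SCSC with an integer-valued potential function has a deterministic polynomial-time algorithm with ratio $\rho(H(\delta)-10^{-33})$. If $c$ has total curvature $\alpha<1$, this ratio is at most $(H(\delta)-10^{-33})/(1-\alpha)$.*

**Proof** Apply Theorem 2 with $w_y=c(\{y\})$. By subadditivity and Definition 1,

$$c(A)\le w(A)\le(H(\delta)-10^{-33})\,w(A^*)=\rho\,(H(\delta)-10^{-33})\,c(A^*).\qquad\square$$

**Remark 1** For $\delta=1$, the potential function is a matroid rank function, and the greedy algorithm is exact for linear costs. Thus $\delta=1$ is the only value for which Wolsey's ratio is optimal among polynomial-time algorithms. In the special case of Set Cover with moderate $\delta$, the saving of Gupta et al. (2023) is numerically larger than ours.

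## 6 Conclusions and future works

We have shown that the harmonic factor for weighted submodular cover can be lowered by an absolute constant, for every integer-valued polymatroid function with $\delta\ge2$ and using only value queries. The improvement carries over to submodular costs.

Three questions remain. The first is to find a saving of practical size. The second is whether the saving for general polymatroids can grow with $\delta$; by Trevisan (2001) it is $O(\ln\ln\delta)$ unless P = NP. The third concerns the settings of Shi et al. (2023). Lemma 4.1 uses both integrality and exact submodularity to construct its matroids. We do not know whether a comparable saving exists for fraction-valued potential functions or for a DR ratio below one.

## References

Chuzhoy J, Naor J (2006) Covering problems with hard capacities. SIAM J Comput 36(2):498–515

Chvátal V (1979) A greedy heuristic for the set-covering problem. Math Oper Res 4(3):233–235

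Du D-Z, Ko K-I, Hu X (2012) Design and analysis of approximation algorithms. Springer

Duh R, Fürer M (1997) Approximation of $k$-set cover by semi-local optimization. In: Proceedings of STOC, pp 256–264

Fürer M, Yu H (2011) Packing-based approximation algorithm for the $k$-set cover problem. In: Proceedings of ISAAC, pp 484–493

Gupta A, Lee E, Li J (2023) A local search-based approach for set covering. In: Proceedings of SOSA. arXiv:2211.04444

Hassin R, Levin A (2005) A better-than-greedy approximation algorithm for the minimum set cover problem. SIAM J Comput 35(1):189–200

Iyer R, Bilmes J (2013) Submodular optimization with submodular cover and submodular knapsack constraints. In: Advances in Neural Information Processing Systems, pp 2436–2444

Lee J, Sviridenko M, Vondrák J (2013) Matroid matching: the power of local search. SIAM J Comput 42(1):357–379

Shi M, Yang Z, Wang W (2023) Greedy guarantees for minimum submodular cost submodular/non-submodular cover problem. J Comb Optim 45:8

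Singer N, Thiery T (2025) Better approximation for weighted $k$-matroid intersection. In: Proceedings of STOC

Taziki M, Zenklusen R (2026) Improved approximation for weighted $k$-set packing via a simple two-phase approach. arXiv:2611.20724

Trevisan L (2001) Non-approximability results for optimization problems on bounded degree instances. In: Proceedings of STOC, pp 453–461

Wan P-J, Du D-Z, Pardalos P, Wu W (2010) Greedy approximations for minimum submodular cover with submodular cost. Comput Optim Appl 45(2):463–474

Wolsey LA (1982) An analysis of the greedy algorithm for the submodular set covering problem. Combinatorica 2(4):385–393
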